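\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{xspace}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\abspe}{\mbox{\textsf{Abs-PE}}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\clip}{clip}

\title{Pacing Equilibrium Lotteries with Exact Budgets in Quasi-Polynomial Time under Opponent Inverse Monotonicity}
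\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Platforms enforce budgets by scaling each buyer's bids with a pacing multiplier. Afiouni and Kroer recently proved that a pacing equilibrium exists, under some tie-breaking rule, in abstract mechanisms where lowering opponents' bids never lowers a buyer's payment. They call this condition opponent inverse monotonicity. Their proof passes to a limit and gives no algorithm for the tie-breaking rule.

We first show that existence needs only individual rationality, and that monotonicity makes it possible to choose the equilibrium as the greatest budget-feasible vector. Our main result is constructive. Consider $n$ buyers, multipliers on a grid of step $1/K$, and a payment oracle for an individually rational, opponent inverse monotone mechanism. We compute a lottery over at most $n+1$ adjacent grid vectors whose expected payments satisfy the equilibrium conditions exactly. The algorithm uses $(\log K)^{O(\log^2 n)}$ queries and arithmetic operations, whatever the payments and budgets. If the mechanism reads multipliers at this precision, the lottery is an exact pacing equilibrium together with its tie-breaking rule. The proof is a reduction to Tarski fixed points. A converse reduction shows that $(\log K/\polylog n)^{\Omega(\log n)}$ queries are necessary. Without monotonicity, $2^{\Omega(n)}$ queries are necessary already for a constant $K$.
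\end{abstract}

\section{Introduction}\label{sec:intro}

An advertiser on a large platform states her values and a budget, and leaves the bidding to the platform. The platform usually keeps her within budget by \emph{pacing}: all of her bids are multiplied by one number in $[0,1]$. Since buyers compete, the multipliers have to be chosen jointly. They form a \emph{pacing equilibrium} if nobody overspends and every buyer with a multiplier below one spends her whole budget.

Ties are an essential part of such an equilibrium. If two buyers with small budgets compete for a single good, their paced bids must coincide and the good must be split in proportion to their budgets. A platform therefore needs two objects: the multipliers, and a lottery that resolves the ties. In first-price single-item auctions, one convex program provides both~\citep{conitzer}.

\citet{ak} extend the theory to abstract mechanisms. Their main theorem states that a pacing equilibrium exists under \emph{some} tie-breaking rule, provided that payments are \emph{opponent inverse monotone}: a buyer pays weakly more when her opponents bid less. The rule is obtained by perturbing bids with noise of size $\delta$ and taking a subsequence as $\delta\to0$. Their algorithms for this class treat only the perturbed mechanism. They need further responsiveness assumptions and meet budgets up to a relative error $\gamma$, and the iteration bound for their last-iterate dynamics grows linearly in both $1/\delta$ and $1/\gamma$. This leaves the following question.
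\begin{quote}
\textit{What does opponent inverse monotonicity provide, and does it suffice to compute an equilibrium together with a tie-breaking lottery that meets all budgets exactly?}
\end{quote}
We show that the condition is not needed for existence, and that it does suffice for exact computation at any finite multiplier precision. The cost is quasi-polynomial in the number of buyers and in the number of \emph{bits} of a multiplier, and no polynomial bound is possible in the oracle model.

\subsection{Contributions}
All mechanisms in this paper are individually rational. We assume no continuity, and no monotonicity of a buyer's payment in her own bid.

\subsubsection{Existence in every mechanism.}
Theorem~\ref{thm:exist} removes the monotonicity hypothesis from the existence theorem of \citet{ak}. This takes only a short fixed-point argument. When the hypothesis does hold, we obtain a stronger conclusion: the equilibrium can be taken to be the greatest budget-feasible vector of the unperturbed mechanism under the chosen tie-breaking rule. \citet{ak} have this property for the perturbed mechanism, or under additional assumptions on the tie-broken payments.

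\subsubsection{Exact computation in quasi-polynomial time.}
Restrict multipliers to multiples of $1/K$. A \emph{$K$-lottery equilibrium} is a lottery in which each buyer uses at most two adjacent multipliers and expected payments satisfy the equilibrium conditions with no error. Our main result, Theorem~\ref{thm:main}, computes one under opponent inverse monotonicity with
\[
(\log K)^{O(\log^2 n)}
\]
payment queries and arithmetic operations. Payments may be arbitrary real numbers, and the bound does not depend on them. For a mechanism that reads multipliers to $\ell$ bits, this gives an exact pacing equilibrium and its tie-breaking rule in $\ell^{O(\log^2 n)}$ operations (Corollary~\ref{cor:exact}). For any other opponent inverse monotone mechanism, it gives a bid perturbation of size $\delta$ under which budgets are met exactly, at a cost that is polylogarithmic in $1/\delta$ for each $n$.

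We prove this by a reduction to finding a fixed point of a monotone map on $\{1,\dots,K\}^n$, and then apply the recent algorithm of \citet{cgly}. The difficulty is that tie-breaking lotteries do not define a monotone map: whether one buyer overspends can depend on how the coins of other buyers are correlated. Our solution is to build the map during the computation. All lotteries found so far are kept on one probability space, and each becomes a new bid level for later steps. After every step the space is shrunk without changing any earlier answer.

\subsubsection{Lower bounds.}
Theorem~\ref{thm:lower} gives a converse reduction. Under opponent inverse monotonicity, lottery equilibria and Tarski fixed points therefore have the same deterministic query complexity, up to a polynomial and a factor of two in the grid size. In particular, $(\log K/\polylog n)^{\Omega(\log n)}$ queries are necessary. Asking for an equilibrium that dominates all budget-feasible grid vectors raises the cost to $\Omega(nK)$ (Proposition~\ref{prop:dominant}). Dropping monotonicity raises it to $2^{\Omega(n)}$, even for a constant $K$ (Proposition~\ref{prop:nomono}).

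\subsection{Implications for Platform Design}
Deployed systems store multipliers with finitely many bits. Suppose that such a system is opponent inverse monotone and that its payments can be evaluated offline. Then an equilibrium can be implemented without changing the mechanism: the platform randomizes among at most $n+1$ pacing vectors that differ by one unit in the last place. Our procedure for finding them is centralized and needs exact payment evaluations, so it does not replace feedback dynamics when only noisy spending data are available.

\subsection{Additional Related Literature}
The closest work is \citet{ak}, whose model we use. Greatest budget-feasible vectors were introduced for first-price auctions by \citet{conitzer}, and perturbed pacing dynamics by \citet{borgs}. For second-price auctions, computing a pacing equilibrium is PPAD-complete~\citep{ckk}. The limit-based notion of tie-breaking is due to \citet{babaioff}, who prove existence for truthful mechanisms, and is close to the endogenous sharing rules of \citet{simonzame}. The first part of Theorem~\ref{thm:exist} is an argument of the same kind.

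Opponent inverse monotonicity says that payments form a Z-function~\citep{tamir}, as demands do under weak gross substitutes. Polynomial-time algorithms for exchange markets with substitutes, such as that of \citet{bei}, also use Walras' law and scale invariance. Abstract mechanisms have neither.

For Tarski fixed points, we use the upper bounds of \citet{cglry,cgly}, the lower bound of \citet{cglry}, and the reduction to unique fixed points of \citet{cly23}, all as black boxes. One could apply the upper bounds directly to a finely discretized interpolation of the payments. The required budget accuracy would then enter the quasi-polynomial bound, and real-valued budgets would be met only approximately. Our reduction runs the Tarski algorithm on the multiplier grid itself.

Two ingredients of the reduction are borrowed. The subroutine of Section~\ref{sec:short} adapts the submodular minimization algorithm of \citet{orlin}. From it we take the convex combination of label vectors that differ by at most one, the simultaneous move computed from a matrix with nonnegative off-diagonal entries, and the type of potential function. The idea of confining a new solution between the solutions of earlier comparable queries comes from the decomposition theorem of \citet{fps}. Our addition is the coupling of Section~\ref{sec:history}, which makes that idea applicable to lotteries at polynomial cost.

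\section{Model}\label{sec:model}

We follow \citet{ak}. There are $n$ buyers and a nonempty compact outcome set $X\subseteq\R^d$. Buyer $i$ has a budget $B_i>0$ and a valuation $v_i:X\to[0,\bar V]$. Valuations and bids belong to a set $V$ of nonnegative functions that is closed under nonnegative scaling and is ordered pointwise. A mechanism $\mathcal M=(x,p)$ maps a bid profile $b\in V^n$ to an outcome $x(b)\in X$ and payments $p(b)\in\R^n_{\ge0}$. A pacing vector $\alpha\in[0,1]^n$ induces the bids $\alpha\cdot v=(\alpha_iv_i)_i$.

Our only standing assumption is \emph{individual rationality}, $p_i(b)\le b_i(x(b))$. Thus payments at paced bids are at most $\bar V$, and a buyer with multiplier zero pays nothing. We do not impose the conditions of \citet{ak} on zero and vanishing bids. The following assumption is invoked only where stated.

\begin{assumption}[Opponent inverse monotonicity]\label{ass:oim}
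If $b_i'=b_i$ and $b'_{-i}\le b_{-i}$, then $p_i(b')\ge p_i(b)$.
\end{assumption}

\begin{definition}[Pacing equilibrium]
A pacing vector $\alpha$ is \emph{budget-feasible} if $p_i(\alpha\cdot v)\le B_i$ for all $i$. It is an \abspe if, in addition, $\alpha_i=1$ whenever $p_i(\alpha\cdot v)<B_i$.
\end{definition}

\begin{definition}[Tie-breaking]
A \emph{limit outcome} at $b$ is a limit of $(x(b^k),p(b^k))$ along a sequence $b^k\to b$. A \emph{tie-breaking rule} for $\mathcal M$ assigns to every $b$ a convex combination of limit outcomes at $b$.
\end{definition}

The possible values of a finitely supported random vector are its \emph{atoms}, and $Z_i\equiv k$ means that $Z_i$ always equals $k$. A random integer vector is \emph{local} if any two of its atoms differ by at most one in every coordinate.

\begin{definition}[Lottery equilibrium]
For a positive integer $K$, a \emph{$K$-lottery equilibrium} is a local random vector $Z\in\{0,\dots,K\}^n$ such that, for every buyer $i$,
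\[
\E\,p_i\bigl(\tfrac ZK\cdot v\bigr)\le B_i,
\qquad\text{with equality unless } Z_i\equiv K .
\]
\end{definition}

\paragraph{Computation.}
A \emph{payment query} submits a pacing vector $\alpha$ and returns $p(\alpha\cdot v)$. An \emph{operation} is an arithmetic operation or a comparison. A lottery is output as a list of atoms and probabilities. We write $Q(K,n)$ for the deterministic query complexity of finding a $K$-lottery equilibrium under Assumption~\ref{ass:oim}. In asymptotic statements $n\ge2$ and $K\ge4$, and logarithms have base two. We write $[K]=\{1,\dots,K\}$, and $\clip$ for the coordinate-wise projection onto the box in question. Floors, signs, maxima $\vee$ and minima $\wedge$ of vectors are also taken coordinate-wise.

\section{Existence of \abspe in Arbitrary Mechanisms}\label{sec:exist}

Both existence and computation are based on the following finite problem.

\begin{definition}[Balanced lottery]
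Let $R=\prod_i\{0,\dots,K_i\}$, where $K_i\ge0$, and let $g:R\to\R^n$. A local random vector $Z\in R$ is \emph{balanced} for $g$ if, for every $i$,
\[
\E g_i(Z)<0\ \Rightarrow\ Z_i\equiv K_i,
\qquad
\E g_i(Z)>0\ \Rightarrow\ Z_i\equiv 0 .
\]
\end{definition}

One should think of $g_i$ as buyer $i$'s payment minus her budget.

\begin{restatable}{lemma}{LemBrouwer}\label{lem:brouwer}
Every $g:R\to\R^n$ has a balanced lottery with at most $n+1$ atoms.
\end{restatable}

Refining the grid turns balanced lotteries into a tie-breaking rule. Under Assumption~\ref{ass:oim}, the lowest point of the grid can be placed at any budget-feasible vector, which gives the second part of the next theorem.

\begin{restatable}[Existence of \textsf{Abs-PE}]{theorem}{ThmExist}\label{thm:exist}
Let $\mathcal M$ be any individually rational mechanism, and fix valuations and budgets.
\begin{enumerate}
\item There is a tie-breaking rule under which an \abspe $\alpha^*$ exists. The rule agrees with $\mathcal M$ except at $\alpha^*\cdot v$, where it mixes at most $n+1$ limit outcomes.
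\item Under Assumption~\ref{ass:oim}, the rule and $\alpha^*$ can be chosen so that $\alpha^*$ is also the greatest budget-feasible vector under the rule. If, moreover, the revenue $\sum_ip_i(b)$ of $\mathcal M$ is nondecreasing in $b$, then this $\alpha^*$ maximizes revenue among those vectors.
\end{enumerate}
\end{restatable}

All hypotheses here concern the original mechanism. Nothing is assumed about the payments after tie-breaking.

\section{Computation of \abspe via Tarski Fixed Points}\label{sec:compute}

In the \emph{Tarski problem} on $[K]^n$, an algorithm queries an unknown monotone map $F:[K]^n\to[K]^n$ and must output a fixed point. Let $T(K,n)$ be its deterministic query complexity. We use two upper bounds.
\begin{itemize}
\item[(T1)] There is a deterministic algorithm whose number of queries and running time are both $(\log K)^{O(\log^2 n)}$ \citep[Theorem~1]{cgly}.
\item[(T2)] For $n\ge3$, $T(K,n)=O\bigl(5^n(\log K)^{\lceil\log n\rceil}\bigr)$ \citep[Theorem~2]{cglry}.
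\end{itemize}

\begin{restatable}[Exact lottery equilibria]{theorem}{ThmMain}\label{thm:main}
Let $\mathcal M$ be individually rational and satisfy Assumption~\ref{ass:oim}. Suppose that a deterministic algorithm solves the Tarski problem on $[K]^n$ with at most $T$ queries and in time $\tau$. Then a $K$-lottery equilibrium with at most $n+1$ atoms can be computed deterministically with
\[
\min\bigl\{O(n^4T^3),\ 2^n(T+1)\bigr\}
\]
payment queries and $\tau+\poly(n,T,\log K)$ operations. If the budgets and the payments at grid vectors are rationals of at most $L$ bits, the reduction uses only numbers of $\poly(n,T,L,\log K)$ bits.

In particular, $(\log K)^{O(\log^2n)}$ queries and operations suffice. For $n\ge3$, $O\bigl(10^n(\log K)^{\lceil\log n\rceil}\bigr)$ queries also suffice.
\end{restatable}

Say that $\mathcal M$ has \emph{resolution $K$} if, for every pacing vector $\alpha$, its outcome and payments at $\alpha\cdot v$ equal those at $(\lfloor K\alpha\rfloor/K)\cdot v$. For such mechanisms, Theorem~\ref{thm:main} computes precisely the objects whose existence is asserted in the first part of Theorem~\ref{thm:exist}.

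\begin{restatable}[Exact \textsf{Abs-PE}]{corollary}{CorExact}\label{cor:exact}
Let $\mathcal M$ be individually rational, satisfy Assumption~\ref{ass:oim}, and have resolution $K=2^\ell$ with $\ell\ge2$. Then a tie-breaking rule and an exact \abspe under that rule can be computed with $\ell^{O(\log^2n)}$ payment queries and operations.
\end{restatable}

\begin{remark}[Comparison with smoothing]
Let $Z$ be a $K$-lottery equilibrium of any mechanism, and let $\alpha_i^*$ be the largest multiplier that buyer $i$ uses. If $\alpha_i^*<1$, her expected payment is $B_i$, so $\alpha_i^*\ge B_i/\bar V$. Hence, for $K\ge\delta^{-1}\max\{1,\bar V/\min_iB_i\}$, the lottery multiplies each bid $\alpha_i^*v_i$ by a random factor in $[1-\delta,1]$. This is the range used in the smoothing of \citet{ak}. Their factors are independent and uniform, whereas ours are correlated and chosen by the algorithm. We do not claim to compute an equilibrium of their smoothed mechanism.
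\end{remark}

Call $g:R\to\R^n$ a \emph{Z-function} if $g_i(z)\ge g_i(z')$ whenever $z\le z'$ and $z_i=z'_i$. Under Assumption~\ref{ass:oim}, the excess payment
\begin{equation}\label{eq:g}
g(z)=p\bigl(\tfrac zK\cdot v\bigr)-B,\qquad z\in\{0,\dots,K\}^n,
\end{equation}
is a Z-function. The proof of Theorem~\ref{thm:main} has three steps. We first balance Z-functions at a cost linear in the side length of the grid. We then use this subroutine on short auxiliary grids whose levels are random variables. Finally, we let a Tarski algorithm decide where to use it.

\subsection{Balanced Lotteries on Short Grids}\label{sec:short}

We need a version of Carath\'eodory's theorem that preserves only the signs of a mean. This keeps both supports and numbers small.

\begin{restatable}[Sparsification]{lemma}{LemSparse}\label{lem:sparse}
Let $w$ be a probability distribution on a finite set $\Omega$, and let $u:\Omega\to\R^m$. With $\poly(m,|\Omega|)$ operations, one can compute a distribution $w'$ on at most $m+1$ points of the support of $w$ such that $\sgn\E_{w'}u=\sgn\E_wu$. For rational data, all intermediate numbers have polynomial length, and the length of $w'$ is bounded by a polynomial in $m$ and the largest length of an entry of $u$, independently of $w$.
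\end{restatable}

\begin{restatable}[Descent]{proposition}{PropDescent}\label{prop:descent}
Let $g$ be a Z-function on $\prod_i\{0,\dots,K_i\}$, and let $k=1+\max_iK_i$. A balanced lottery with at most $n+1$ atoms can be computed with $O(n^3k)$ evaluations of $g$ and $\poly(n,k)$ operations. For rational values of at most $L$ bits, all numbers have $\poly(n,L,\log k)$ bits.
\end{restatable}

The algorithm maintains a local lottery under which no buyer underspends, and pushes it down the grid. Lowering one buyer's bid in one atom weakly raises the payments of all the others. This sign pattern gives a combination of such moves that either balances all budgets or removes an atom. Unlike in the setting of \citet{orlin}, the coordinates of $g$ need not have a constant sum.

\subsection{Coupled Histories}\label{sec:history}

From now on, $g$ is given by~\eqref{eq:g}. A \emph{cell} is a vector $c\in[K]^n$, and its \emph{corners} are the points of $\prod_i\{c_i-1,c_i\}$. It is natural to compute a balanced lottery on the corners of $c$, and to move $c_i$ down if buyer $i$ overspends and up if she underspends.

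This does not define a monotone map. Consider a Z-function with $n=3$ in which, for $i=1,2$, $g_i$ equals $-1$ if $z_i=0$ and $1$ otherwise. Let $g_3$ equal $3/4$ if $z_1=z_2=0$ and $-1/4$ otherwise. In every cell $(1,1,c_3)$, buyers 1 and 2 must each toss a fair coin. Equal coins give $\E g_3=1/4$, and opposite coins give $\E g_3=-1/4$. Separate computations may thus send $(1,1,1)$ up to $(1,1,2)$, and $(1,1,2)$ down to $(1,1,1)$. Lotteries in different cells have to be coordinated, and the next definition says how.

\begin{definition}[Coupled history]
A \emph{coupled history} for distinct cells $c^1,\dots,c^t$ consists of a finite probability space $\Omega$ with positive weights and random vectors $Y^1,\dots,Y^t$ on $\Omega$, where $Y^s$ takes values among the corners of $c^s$. Its \emph{signs} are $\sigma^s=\sgn\E g(Y^s)\in\{-1,0,1\}^n$. With random variables ordered pointwise on $\Omega$, we require:
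\begin{itemize}
\item[(H1)] \emph{(Chains).} For every $i$, any two of $Y_i^1,\dots,Y_i^t$ are comparable.
\item[(H2)] \emph{(Order).} If $c^s\le c^r$, then $Y^s\le Y^r$.
\item[(H3)] \emph{(Balance).} If $\sigma_i^s=-1$, then $Y^s_i\equiv c_i^s$. If $\sigma^s_i=1$, then $Y_i^s\equiv c_i^s-1$.
\end{itemize}
The \emph{answer} at $c^s$ is $F(c^s)=\clip(c^s-\sigma^s)\in[K]^n$.
\end{definition}

\begin{restatable}[Monotone answers]{lemma}{LemConsistent}\label{lem:consistent}
The answers of a coupled history extend to a monotone map from $[K]^n$ to itself.
\end{restatable}

The central step is that a history can always be continued, at a cost that depends on its length and not on the size of the grid.

\begin{restatable}[Extension]{proposition}{PropExtend}\label{prop:extend}
Given a coupled history for $c^1,\dots,c^t$ with $|\Omega|\le nt+1$ and a new cell $c$, one can compute a coupled history for $c^1,\dots,c^t,c$ that has at most $n(t+1)+1$ sample points and the same signs $\sigma^1,\dots,\sigma^t$. This takes $\poly(n,t)$ operations and $O(n^4(t+1)^2)$ payment queries, all at corners of $c$.
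\end{restatable}

By (H1), the earlier random bids of buyer $i$ that lie between $c_i-1$ and $c_i$ form a chain, so we can treat them as intermediate bid levels. Expected excess payments are a Z-function of these levels. On this refined grid, maxima and minima of earlier lotteries are ordinary points, and they give lower and upper bounds that enforce (H2). A \emph{local} lottery on the refined grid lies between consecutive levels, which preserves (H1). The new randomness may multiply $|\Omega|$ by $n+1$, which would be exponential over many steps. However, the answers depend only on $n$ signs per cell, and pointwise relations survive when sample points are deleted. Lemma~\ref{lem:sparse} therefore restores the size of $\Omega$.

\subsection{The Reduction}

Algorithm~\ref{alg:main} combines these results. The Tarski algorithm cannot distinguish the answers it receives from those of a fixed monotone map, so it finds a cell with $F(c)=c$. The lottery in that cell is an equilibrium.

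\begin{algorithm}[h]
\caption{Exact lottery equilibrium}\label{alg:main}
\begin{algorithmic}[1]
\Require A payment oracle, budgets $B$, and a deterministic Tarski algorithm $\mathcal T$ on $[K]^n$
\State Start with the empty history on a one-point probability space
\While{$\mathcal T$ queries a cell $c$}
\State If $c$ is new, add it to the history by Proposition~\ref{prop:extend}
\State Give $\mathcal T$ the answer $F(c)$
\EndWhile
\State Let $c^*$ be the output of $\mathcal T$, and add it to the history if it is new
\State Apply Lemma~\ref{lem:sparse}, with $u=g$, to the lottery of the cell $c^*$, and return the result
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds}\label{sec:lower}

We now show that the quasi-polynomial bound cannot be made polynomial. We use two further results.
\begin{itemize}
\item[(T3)] The deterministic query complexity $T(M,n)$ does not change under the promise that the fixed point is unique \citep{cly23}.
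\item[(T4)] For $n\ge2$, even under this promise, every zero-error randomized algorithm needs an expected number of $\Omega\bigl((\log M/\polylog n)^{\lfloor\log_4(6n+4)\rfloor}\bigr)$ queries on $[M]^n$ \citep[Theorem~3]{cglry}.
\end{itemize}

\begin{restatable}[Converse reduction]{theorem}{ThmLower}\label{thm:lower}
We have $Q(K,n)\ge T(\lceil K/2\rceil,n)$. Every zero-error randomized algorithm that finds a $K$-lottery equilibrium under Assumption~\ref{ass:oim} needs an expected number of
\[
\Omega\bigl((\log K/\polylog n)^{\lfloor\log_4(6n+4)\rfloor}\bigr)
\]
payment queries in the worst case. Both bounds also hold for finding a vector that is an \abspe under some tie-breaking rule, in mechanisms of resolution $K$ that satisfy Assumption~\ref{ass:oim}.
\end{restatable}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give
\[
T(\lceil K/2\rceil,n)\ \le\ Q(K,n)\ \le\ \min\bigl\{O\bigl(n^4\,T(K,n)^3\bigr),\ 2^n(T(K,n)+1)\bigr\}.
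\]
For example, $T(K,n)=\Theta(\log^2K)$ for $n\in\{2,3,4\}$ \citep{epry,fps,cly26}, so $Q(K,n)=\Theta(\log^2K)$ for these $n$.

In view of Theorem~\ref{thm:exist}, one may ask for a \emph{dominant} lottery equilibrium: one in which every atom is at least every $z\in\{0,\dots,K\}^n$ for which $z/K$ is budget-feasible. As with greatest Tarski fixed points \citep{epry}, this is much more expensive on fine grids.

\begin{restatable}[Dominant equilibria]{proposition}{PropDominant}\label{prop:dominant}
Under Assumption~\ref{ass:oim}, a dominant $K$-lottery equilibrium can be computed with $O(n^3K)$ payment queries. Every algorithm that finds one with probability at least $2/3$ needs $\Omega(nK)$ queries in the worst case.
\end{restatable}

Finally, lottery equilibria exist without Assumption~\ref{ass:oim} by Lemma~\ref{lem:brouwer}, but the assumption cannot be removed from Theorem~\ref{thm:main}.

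\begin{restatable}[Arbitrary mechanisms]{proposition}{PropNoMono}\label{prop:nomono}
There is a constant $K_0$ such that, for every $K\ge K_0$, finding a $K$-lottery equilibrium of an arbitrary individually rational mechanism with probability at least $2/3$ needs $2^{\Omega(n)}$ payment queries in the worst case.
\end{restatable}

\section{Conclusion}

Every individually rational mechanism has a pacing equilibrium under suitable tie-breaking. Opponent inverse monotonicity adds an order structure, and that structure makes equilibria computable. At any finite multiplier precision, meeting all budgets exactly in expectation takes polynomially as many queries as finding a Tarski fixed point on the multiplier grid. The remaining gap in the exponent, between $\log n$ and $\log^2n$, is inherited from the Tarski bounds that we use, and any improved deterministic Tarski algorithm transfers through Theorem~\ref{thm:main}. It remains open whether the factor $T^3$ can be made linear with only polynomial overhead in $n$, and whether decentralized dynamics can achieve comparable guarantees.

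\appendix
\section{Missing Proofs}

\subsection{Missing Proofs from Section~\ref{sec:exist}}

\subsubsection{Proof of Lemma~\ref{lem:brouwer}}
\LemBrouwer*
\begin{proof}
For $y\in\prod_i[0,K_i]$, let $Z(y)$ round the coordinates of $y$ independently to neighboring integers, so that $\E Z(y)=y$. The function $\bar g(y)=\E g(Z(y))$ is continuous. By Brouwer's theorem, $y\mapsto\clip(y-\bar g(y))$ has a fixed point $y$. At this point, $\bar g_i(y)<0$ forces $y_i=K_i$, and $\bar g_i(y)>0$ forces $y_i=0$. Hence $Z(y)$ is balanced. By Carath\'eodory's theorem, some lottery on at most $n+1$ of its atoms gives $g$ the same mean, and that lottery is also balanced.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exist}}
\ThmExist*
\begin{proof}
\emph{Step 1 (the lowest grid point).}
For part~1, set $\beta^K=0$ for all $K$. For part~2, let $\mathcal A$ be the set of budget-feasible vectors of $\mathcal M$. It contains $0$. As observed by \citet{ak}, it is closed under $\vee$: at $\beta\vee\beta'$, each buyer has her multiplier from one of the two vectors and faces weakly higher opposing bids than she did there. Let $\bar\beta$ be the coordinate-wise supremum of $\mathcal A$, and let $\overline{\mathrm{Rev}}\le n\bar V$ be the supremum of revenue over $\mathcal A$. By taking the maximum of $n+1$ members of $\mathcal A$, choose $\beta^K\in\mathcal A$ that is at least $\bar\beta-\one/K$ and dominates a vector with revenue at least $\overline{\mathrm{Rev}}-1/K$.

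\emph{Step 2 (finite grids).}
For $z\in\{0,\dots,K\}^n$, put $a_i^K(z)=\beta_i^K+(1-\beta_i^K)z_i/K$. Let $Z^K$ be a balanced lottery for $z\mapsto p(a^K(z)\cdot v)-B$ with at most $n+1$ atoms. If buyer $i$ overspends in expectation, then $Z^K_i\equiv0$. In part~1 she then pays nothing. In part~2 she always pays at most $p_i(\beta^K\cdot v)\le B_i$, by Assumption~\ref{ass:oim}. Both are contradictions, so nobody overspends. A buyer who underspends has multiplier one in every atom.

\emph{Step 3 (the limit).}
List the atoms as $n+1$ entries, allowing repetitions and zero weights. By compactness, pass to a subsequence of $K$ along which all weights, pacing vectors, outcomes and payments converge. The pacing vectors in one lottery differ by at most $1/K$ in each coordinate, so they have a common limit $\alpha^*$. The expected outcomes and payments therefore converge to a convex combination $(x^*,p^*)$ of $n+1$ limit outcomes at $\alpha^*\cdot v$. Let the rule select $(x^*,p^*)$ at this profile and agree with $\mathcal M$ elsewhere. Then $p^*\le B$. If $p_i^*<B_i$, buyer $i$ underspends for all large $K$ in the subsequence, so $\alpha_i^*=1$. This proves part~1.

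In part~2 we have $\alpha^*\ge\lim\beta^K=\bar\beta$. Let $\beta$ be budget-feasible under the rule. If $\beta\cdot v\ne\alpha^*\cdot v$, then $\beta\in\mathcal A$, so $\beta\le\alpha^*$. Otherwise $\beta_i=\alpha_i^*$ whenever $v_i$ is not identically zero, and all other buyers pay nothing and have $\alpha_i^*=1$. Again $\beta\le\alpha^*$. If revenue is nondecreasing, every atom of $Z^K$ has revenue at least $\overline{\mathrm{Rev}}-1/K$. Thus $\sum_ip_i^*\ge\overline{\mathrm{Rev}}$, which gives revenue maximality in both cases.
\end{proof}

\subsection{Missing Proofs from Section~\ref{sec:compute}}

\subsubsection{Proof of Lemma~\ref{lem:sparse}}
\LemSparse*
\begin{proof}
Append to $u$ a coordinate $u_0\equiv1$. Let $r=\E_wu$ and $\sigma=\sgn r$. Consider the following $m+1$ equations in nonnegative variables $y_\omega$ and $s_j$:
\[
\sum_{\omega}y_\omega u_j(\omega)-\sigma_js_j=\sigma_j\qquad(j=0,\dots,m).
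\]
They have a solution with $y=w/\min\{|r_j|:r_j\ne0\}$. Every solution satisfies $\sum_\omega y_\omega\ge1$ and $\sgn\sum_\omega y_\omega u(\omega)=\sigma$.

While the columns of the positive variables are linearly dependent, use Gaussian elimination to find a dependence with a positive entry. Subtract from the solution the largest multiple of it that keeps all variables nonnegative. Each round sets another variable to zero. At the end the columns of the positive variables are independent, so there are at most $m+1$ of them. Normalize $y$ to obtain $w'$.

Each round applies to the solution a linear map whose coefficients are ratios of minors of the coefficient matrix. There are at most $|\Omega|+m+1$ rounds, so all lengths stay polynomial. The final solution is determined by Cramer's rule from entries of $u$ and $\sigma$, which gives the last claim.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:descent}}
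We first record a standard property of matrices with this sign pattern.

\begin{lemma}\label{lem:matrix}
Let $W\in\R^{n\times n}$ have nonnegative off-diagonal entries, and let $r\in\R^n_{\ge0}$. With $O(n^3)$ operations, on numbers of polynomial length for rational data, one can find $\pi\ge0$ such that either \emph{(a)} $\pi\ne0$ and $W\pi\ge0$, or \emph{(b)} $W\pi=-r$.
\end{lemma}
\begin{proof}
Use induction on $n$, where (b) holds trivially for $n=0$. Write
\[
W=\begin{pmatrix}-d&a^\top\\ b&W_0\end{pmatrix},\qquad r=\begin{pmatrix}r_1\\ r_0\end{pmatrix},\qquad a,b\ge0 .
\]
If $d\le0$, the first unit vector satisfies (a). Otherwise, apply the induction hypothesis to $W_0+ba^\top/d$ and $r_0+br_1/d$, which have the required signs, and let $\pi'$ be the result. In case (a), take $\pi=(a^\top\pi'/d,\ \pi')$. In case (b), take $\pi=((r_1+a^\top\pi')/d,\ \pi')$. Substitution shows that $\pi$ satisfies the same case for $W$ and $r$. The procedure is Gaussian elimination with back substitution, which gives the complexity bounds.
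\end{proof}

\PropDescent*
\begin{proof}
\emph{Step 1 (removing the boundary).}
Extend the box to $\prod_i\{-1,\dots,K_i+1\}$. With $\clip$ denoting projection onto the original box, define
\[
\hat g_i(z)=
\begin{cases}
\max\{g_i(\clip z),0\}&\text{if } z_i=K_i+1,\\
\min\{g_i(\clip z),-1\}&\text{if } z_i=-1,\\
g_i(\clip z)&\text{otherwise.}
\end{cases}
\]
This is a Z-function. It suffices to find a local $Z$ with at most $n+1$ atoms and $\E\hat g(Z)=0$, because $\clip Z$ is then balanced for $g$. Indeed, if $Z_i$ takes the value $K_i+1$, then $(\clip Z)_i\equiv K_i$ and $\E g_i(\clip Z)\le0$. If $Z_i$ takes the value $-1$, then $(\clip Z)_i\equiv0$ and $\E g_i(\clip Z)\ge0$. In the remaining case, $\E g_i(\clip Z)=0$.

\emph{Step 2 (one iteration).}
We maintain a local lottery with support $S$, where $|S|\le n+1$, and with $r:=\E\hat g\ge0$. Initially it is the point mass at $(K_i+1)_i$. We stop when $r=0$.

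Write $|z|=\sum_jz_j$, and let $e_i$ be the $i$th unit vector. For each $i$, define
\[
U_i=\max_{z\in S}z_i,\qquad
m_i=\max\{|z|:z\in S,\ z_i=U_i\},\qquad
S_i=\{z\in S:z_i=U_i,\ |z|=m_i\}.
\]
Let $z^i$ be the lexicographically first member of $S_i$. We have $U_i\ge0$, since otherwise $r_i\le-1$. Hence $z^i-e_i$ lies in the extended box. Like the members of $S$, it also lies in $\prod_j\{U_j-1,U_j\}$. For all $i$ and $j$,
\begin{equation}\label{eq:new}
(z^j-e_j)_i=U_i\quad\Longrightarrow\quad|z^j-e_j|<m_i ,
\end{equation}
because the premise implies $z^j_i=U_i$, and hence $|z^j|\le m_i$. In particular, none of the points $z^j-e_j$ belongs to any $S_i$.

Let $W$ be the matrix whose $i$th column is $\hat g(z^i-e_i)-\hat g(z^i)$. Its off-diagonal entries are nonnegative. Take $\pi$ from Lemma~\ref{lem:matrix}. Since $r\ne0$, we have $\pi\ne0$ in both cases. For all $i$ simultaneously, move probability $\eta\pi_i$ from $z^i$ to $z^i-e_i$. Here $\eta$ is the largest step that keeps all probabilities nonnegative, capped at $1$ in case (b). It is finite because the atoms $z^i$ receive no probability. The new lottery is local, and its mean is $r+\eta W\pi\ge0$. Either this mean is zero, or some $z^i$ has left the support. Finally, apply Lemma~\ref{lem:sparse} with $u=\hat g$. This restores the bound $n+1$ on the support, adds no atoms, and preserves the signs of the mean.

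\emph{Step 3 (counting iterations).}
Fix $i$, put $\varphi_i=m_i+nU_i$, and use primes for quantities after an iteration. Note that $U'\le U$. There are three cases.
\begin{itemize}
\item Some member of $S_i$ survives. By~\eqref{eq:new}, $\varphi'_i=\varphi_i$ and $S_i'=S_i\cap S'$.
\item No member of $S_i$ survives, and $U_i'=U_i$. By~\eqref{eq:new}, $m_i'<m_i$, so $\varphi_i'<\varphi_i$.
\item $U'_i<U_i$. Then $m_i'\le|U'|\le|U|-1$, while $m_i\ge|U|-(n-1)$ by locality. Again $\varphi_i'<\varphi_i$.
\end{itemize}
The integer $\varphi_i$ ranges over $O(nk)$ values. While it is constant, $S_i$ only shrinks, and $z^i$ changes only by leaving $S_i$. Since $|S_i|\le n+1$, the atom $z^i$ changes $O(n^2k)$ times in total. Every iteration except the last changes some $z^i$, so there are $O(n^3k)$ iterations.

We store all values of $\hat g$ that have been computed. After the first iteration, a new evaluation is needed only at $z^i-e_i$ when $z^i$ changes. This gives $O(n^3k)$ evaluations. By Lemma~\ref{lem:sparse}, every iteration starts with probabilities of $\poly(n,L)$ bits, so lengths do not accumulate.
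\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:consistent}}
Since $g$ is a Z-function, any two random grid vectors on a common probability space satisfy
\begin{equation}\label{eq:compare}
Y\le Y'\ \text{ and }\ Y_i=Y'_i\ \text{ pointwise}\quad\Longrightarrow\quad \E g_i(Y')\le\E g_i(Y).
\end{equation}

\LemConsistent*
\begin{proof}
Let $c^s\le c^r$, so that $Y^s\le Y^r$ by (H2). Fix $i$ and put $d=c_i^r-c_i^s\ge0$. We claim that $\sigma_i^r-\sigma_i^s\le d$. Suppose not. Then $\sigma_i^r>\sigma_i^s$, and one of the following cases occurs. In each of them we apply (H3).
\begin{itemize}
\item $d=1$, $\sigma^r_i=1$ and $\sigma_i^s=-1$. Then $Y^r_i\equiv c_i^r-1=c_i^s$ and $Y_i^s\equiv c_i^s$.
\item $d=0$ and $\sigma_i^r=1$. Then $c_i^s-1\le Y_i^s\le Y_i^r\equiv c_i^s-1$.
\item $d=0$ and $\sigma_i^s=-1$. Then $c_i^r\ge Y_i^r\ge Y_i^s\equiv c_i^r$.
\end{itemize}
In every case $Y_i^s=Y_i^r$, so~\eqref{eq:compare} gives $\sigma_i^r\le\sigma_i^s$, a contradiction. Hence $c^s-\sigma^s\le c^r-\sigma^r$, and so $F(c^s)\le F(c^r)$.

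Now define $\hat F(c)=\one\vee\bigvee_{s:\,c^s\le c}F(c^s)$ for $c\in[K]^n$. This map is monotone, and the preceding inequality shows that it agrees with all the answers.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:extend}}
\PropExtend*
\begin{proof}
The values $g(Y^s(\omega))$ are stored with the history.

\emph{Step 1 (a grid of random bids).}
Let $\mathcal L_i$ be the set of functions on $\Omega$ that consists of the constants $c_i-1$ and $c_i$ and of all $Y_i^s$ with $c_i^s=c_i$. By (H1), it is a chain with at most $t+2$ members. Every other $Y^s_i$ is either at most $c_i-1$ everywhere or at least $c_i$ everywhere. Define the random vectors
\[
A=(c-\one)\vee\bigvee_{s:\,c^s\le c}Y^s,
\qquad
C=c\wedge\bigwedge_{r:\,c^r\ge c}Y^r .
\]
In coordinate $i$, the terms whose cell has $i$th coordinate different from $c_i$ have no effect. Thus $A_i$ is the constant $c_i-1$ or equals some $Y_i^s$ with $c^s\le c$ and $c_i^s=c_i$. Likewise, $C_i$ is the constant $c_i$ or equals some $Y_i^r$ with $c^r\ge c$ and $c_i^r=c_i$. In particular, both belong to $\mathcal L_i$. Moreover $A\le C$, because $c^s\le c$ implies $Y^s\le c$, $c^r\ge c$ implies $Y^r\ge c-\one$, and together they imply $Y^s\le Y^r$ by (H2).

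List the members of $\mathcal L_i$ from $A_i$ to $C_i$ in increasing order as $\xi_{i,0},\dots,\xi_{i,K_i}$, where $0\le K_i\le t+1$. Define
\[
G(z)=\E\,g\bigl(\xi_{1,z_1},\dots,\xi_{n,z_n}\bigr),\qquad z\in\prod_i\{0,\dots,K_i\}.
\]
By~\eqref{eq:compare}, $G$ is a Z-function. One evaluation of $G$ takes at most $|\Omega|\le nt+1$ payment queries, all at corners of $c$. Proposition~\ref{prop:descent} gives a balanced lottery $Z$ for $G$, with at most $n+1$ atoms, after $O(n^3(t+1))$ evaluations.

\emph{Step 2 (the new random vector).}
Let $\Omega^+$ be the product of $\Omega$ and the support of $Z$, with the product distribution. View all earlier random variables as functions of the first factor, so their signs and pointwise relations are unchanged. Set $c^{t+1}=c$ and
\[
Y_i^{t+1}(\omega,z)=\xi_{i,z_i}(\omega).
\]
Then $Y^{t+1}$ takes values among the corners of $c$, and $\E g(Y^{t+1})=\E G(Z)$. We check the three conditions.

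\emph{Chains.} Since $Z$ is local, $Y_i^{t+1}$ equals a member of $\mathcal L_i$ or lies pointwise between two consecutive members. It is therefore comparable with every member of $\mathcal L_i$. It is comparable with the other $Y_i^s$ because its values lie in $\{c_i-1,c_i\}$.

\emph{Order.} This follows from $A\le Y^{t+1}\le C$.

\emph{Balance.} Suppose that $\sigma_i^{t+1}=-1$. Since $Z$ is balanced, $Z_i\equiv K_i$, so $Y_i^{t+1}=C_i$. If $C_i$ is the constant $c_i$, we are done. Otherwise $Y_i^{t+1}=Y_i^r$ for some $r\le t$ with $c^r\ge c$ and $c^r_i=c_i$. As $Y^{t+1}\le Y^r$, \eqref{eq:compare} gives $\sigma_i^r=-1$. Condition (H3) for $r$ then yields $Y_i^{t+1}=Y_i^r\equiv c_i$.

Suppose instead that $\sigma_i^{t+1}=1$. Then $Y_i^{t+1}=A_i$, which is the constant $c_i-1$ or equals some $Y_i^s$ with $c^s\le c$ and $c_i^s=c_i$. In the latter case, $Y^s\le Y^{t+1}$ and~\eqref{eq:compare} give $\sigma_i^s=1$. Hence $Y_i^{t+1}\equiv c_i-1$ in both cases.

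\emph{Step 3 (shrinking the space).}
Apply Lemma~\ref{lem:sparse} on $\Omega^+$ to
\[
u=\bigl(g(Y^1),\dots,g(Y^{t+1})\bigr)\in\R^{n(t+1)},
\]
and delete the sample points of weight zero. At most $n(t+1)+1$ points remain, and all signs $\sigma^1,\dots,\sigma^{t+1}$ are preserved. Given the signs, conditions (H1)--(H3) are pointwise inequalities and identities, so they remain true on any subset of $\Omega^+$. The result is the required history. The number of payment queries is $O(n^3(t+1))\cdot(nt+1)=O(n^4(t+1)^2)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\ThmMain*
\begin{proof}
Run Algorithm~\ref{alg:main}. By Proposition~\ref{prop:extend}, an answer never changes once it has been given. By Lemma~\ref{lem:consistent}, the answers given up to any moment agree with some monotone map. Since $\mathcal T$ is deterministic, its run up to that moment is the beginning of its run on that map. It therefore stops after at most $T$ queries and time $\tau$.

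Let $\hat F$ be a monotone extension of the final history, which includes the output cell $c^*$. On input $\hat F$, algorithm $\mathcal T$ outputs $c^*$, so $F(c^*)=\hat F(c^*)=c^*$. Let $Y$ and $\sigma$ be the random vector and the signs at $c^*$, so that $\clip(c^*-\sigma)=c^*$.
\begin{itemize}
\item If $\sigma_i=1$, then $c_i^*=1$, and (H3) gives $Y_i\equiv0$. Buyer $i$ then pays nothing, so $\E g_i(Y)=-B_i<0$, a contradiction.
\item If $\sigma_i=-1$, then $c_i^*=K$, and (H3) gives $Y_i\equiv K$.
\end{itemize}
Thus $Y$ is a $K$-lottery equilibrium. The final sparsification keeps the signs and a subset of the atoms, so its output is a $K$-lottery equilibrium with at most $n+1$ atoms.

There are at most $T+1$ extensions. They use $\sum_{t=0}^TO(n^4(t+1)^2)=O(n^4T^3)$ payment queries and polynomially many operations. All queries are at corners of the at most $T+1$ cells, so storing the replies also gives the bound $2^n(T+1)$.

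For rational data, each extension ends by applying Lemma~\ref{lem:sparse} to vectors whose entries are values of the original function $g$. The weights on $\Omega$ therefore have $\poly(n,T,L)$ bits at the start of every extension, with one polynomial for all extensions. The same is then true of the values of $G$ and, by Proposition~\ref{prop:descent} and Lemma~\ref{lem:sparse}, of all numbers computed from them. Grid coordinates have $O(\log K)$ bits.

The last two claims follow from (T1) and (T2). Factors polynomial in $n$ are absorbed in the first of them because $n\le(\log K)^{\log n}$ for $K\ge4$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:exact}}
\CorExact*
\begin{proof}
Compute a $K$-lottery equilibrium $Z$ by Theorem~\ref{thm:main}. Let $U$ be the coordinate-wise maximum of its atoms, and put $\alpha^*=U/K$. For every atom $z$ and every $\varepsilon\in(0,1)$, locality gives $\lfloor(1-\varepsilon)U+\varepsilon z\rfloor=z$. Letting $\varepsilon\to0$ shows that the outcome and payments at $(z/K)\cdot v$ form a limit outcome at $\alpha^*\cdot v$. Hence we obtain a tie-breaking rule by running $\mathcal M$ on $(Z/K)\cdot v$ when the bids are $\alpha^*\cdot v$, and leaving it unchanged elsewhere. Under this rule nobody overspends at $\alpha^*$, and a buyer who underspends has $\alpha_i^*=1$.
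\end{proof}

\subsection{Missing Proofs from Section~\ref{sec:lower}}

The lower bounds use the following mechanisms. There is one outcome, every buyer values it at $1$, and bids are nonnegative numbers. Given a table $P:\{0,\dots,K\}^n\to\R^n_{\ge0}$ with $P_i(z)\le z_i/K$, set $p(b)=P(\lfloor K(b\wedge\one)\rfloor)$. This mechanism is individually rational and has resolution $K$. It satisfies Assumption~\ref{ass:oim} if $P$ is a Z-function. A payment query reads one vector $P(z)$.

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\ThmLower*
\begin{proof}
Let $M=\lceil K/2\rceil$, and let $F$ be a monotone map from $\{0,\dots,M-1\}^n$ to itself with a unique fixed point $y^*$. Put
\[
\rho(z)=\lfloor z/2\rfloor\wedge(M-1)\one,\qquad h(z)=2F(\rho(z)).
\]
Then $h$ is monotone and $0\le h_i\le K-1$. Let $P_i(z)=1/K$ if $z_i>h_i(z)$, and $P_i(z)=0$ otherwise. Let $B_i=1/(2K)$. The table is a Z-function with $P_i(z)\le z_i/K$, and each payment query can be answered with one query to $F$.

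Given a $K$-lottery equilibrium, let $U$ be the coordinate-wise maximum of its atoms. Given instead an \abspe $\alpha^*$ under some tie-breaking rule, let $U=\lfloor K\alpha^*\rfloor$. Put $D=(U-\one)\vee0$. In both cases the equilibrium payments are a convex combination of vectors $P(z)$ with $D\le z\le U$, and a buyer who underspends has $U_i=K$.

Fix $i$. By budget feasibility, some $z$ in the combination has $P_i(z)=0$. Hence
\[
U_i\le z_i+1\le h_i(z)+1\le h_i(U)+1 .
\]
If some $z$ in the combination has $P_i(z)>0$, then $D_i\ge z_i-1\ge h_i(z)\ge h_i(D)$. If none does, buyer $i$ underspends, and $D_i=K-1\ge h_i(D)$.

Dividing by two and rounding down gives $\rho(U)\le F(\rho(U))$ and $\rho(D)\ge F(\rho(D))$. By Tarski's theorem, $F$ has a fixed point above $\rho(U)$ and a fixed point below $\rho(D)$. Uniqueness gives $\rho(U)\le y^*\le\rho(D)\le\rho(U)$. Thus the output determines $y^*=\rho(U)$ with no further queries, and the bounds follow from (T3) and (T4).
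\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:dominant}}
\PropDominant*
\begin{proof}
\emph{Upper bound.} Let $g$ be as in~\eqref{eq:g}. Start at $z=K\one$, and decrease $z_i$ by one whenever $g_i(z)>0$. A buyer at level zero never overspends, so this stops at a vector $\beta$ with $g(\beta)\le0$ after at most $nK+1$ queries. The process stays above every $z'$ with $g(z')\le0$, because $z\ge z'$ and $z_i=z_i'$ imply $g_i(z)\le0$.

Apply Proposition~\ref{prop:descent} to $g$ on $\prod_i\{\beta_i,\dots,K\}$, and let $Z$ be the result. If $\E g_i(Z)>0$, then $Z_i\equiv\beta_i$, so $g_i(Z)\le g_i(\beta)\le0$, a contradiction. Hence $Z$ is a lottery equilibrium, and it is dominant.

\emph{Lower bound.} Give buyer $i$ the score $nz_i+i$, so that all scores are distinct. Fix a hidden number $\theta\in\{n+2,\dots,nK+n\}$. Call $z$ \emph{special} if its two highest scores are $\theta$ and $\theta-1$. If $z$ is zero or special, nobody pays. Otherwise the buyer with the highest score, who has $z_i\ge1$, pays $1/K$, and the others pay nothing. Let $B_i=1/(3nK)$.

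A buyer with $z_i\ge1$ pays exactly when the highest opposing score is below a threshold. The threshold is her own score, except that it is $\theta-1$ when her score is $\theta$. The table is therefore a Z-function.

Let $\beta$ give every buyer her highest level with score at most $\theta$. The scores $\theta$ and $\theta-1$ belong to different buyers, so $\beta$ is special. Thus $\beta\ne0$ and $\beta/K$ is budget-feasible. Every special vector is at most $\beta$. In a dominant equilibrium, every atom other than $\beta$ is therefore nonzero and not special, and yields revenue $1/K$. The budgets sum to $1/(3K)$, so $\beta$ has probability at least $2/3$. The output thus identifies $\theta$.

Compare the table with the one in which no vector is special. A query at $z$ can reveal a difference only if $\theta$ is the highest score at $z$. For fixed random coins, an algorithm with $q$ queries is therefore correct for at most $q+1$ of the $nK-1$ values of $\theta$. Averaging over $\theta$ gives $q+1\ge\frac23(nK-1)$.
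\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:nomono}}
\PropNoMono*
\begin{proof}
We use the following result, due to \citet{hpv} for deterministic algorithms and to \citet{babichenko} for randomized ones. There are constants $\Lambda,\varepsilon>0$ such that $2^{\Omega(n)}$ evaluations are needed to find, with probability at least $2/3$, a point $y$ with $\|f(y)-y\|_\infty\le\varepsilon$ for an unknown map $f:[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in the maximum norm.

Given $f$, put $\psi(\alpha)=(2\alpha-\one)\vee0$ and $h(\alpha)=\frac12\bigl(\one+f(\psi(\alpha))\bigr)\in[\frac12,1]^n$. The map $h$ is $\Lambda$-Lipschitz. With $\alpha=z/K$, let $P_i(z)=\alpha_i/(2h_i(\alpha))\le\alpha_i$, and let $B_i=1/2$. A payment query costs one evaluation of $f$.

Consider a $K$-lottery equilibrium and a buyer $i$. By budget feasibility, some atom has $\alpha_i\le h_i(\alpha)$. Some atom also has $\alpha_i\ge h_i(\alpha)$, since either her budget is exhausted or her multiplier is always one. The pacing vectors of the atoms are within $1/K$ of each other, so each of them satisfies $\|\alpha-h(\alpha)\|_\infty\le(1+\Lambda)/K$. For $y=\psi(\alpha)$ we have $f(y)=\psi(h(\alpha))$, and hence $\|f(y)-y\|_\infty\le2(1+\Lambda)/K$. This is at most $\varepsilon$ for $K\ge K_0:=\lceil2(1+\Lambda)/\varepsilon\rceil$.
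\end{proof}

\end{document}
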